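# The Dark Age of a Graph Diffusion: A Sharp Threshold for Reconstructing Missing Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for diffusion history reconstruction fill in all missing snapshots of a spreading process and are scored by an average over time. We ask *which* missing snapshots can be reconstructed at all. For the SI model on Erdős–Rényi graphs of large mean degree, the distant past can be recovered while the more recent past cannot. Let $d$ be the mean degree, $\beta$ the infection rate, and $\rho$ the infected fraction in the next observed snapshot. We prove a sharp threshold at the lag $\kappa(\rho)/(\beta\sqrt d)$, where $\kappa(\rho)^2$ is the blow-up point of the equation $(z\Phi')'=e^\Phi-1$ with $\Phi(0)=\log(1/\rho)$. At smaller lags, every estimator has vanishing F1 score, except where copying an observed snapshot already works. At larger lags, message passing attains an F1 score bounded away from zero. If $\beta d\to\infty$, the optimal score jumps from 0 to 1. Additional snapshots before the target or after the next observation do not move the threshold. All proofs are in Appendix A.

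**Keywords:** Graph Diffusion, History Reconstruction, Phase Transition, Message Passing

## 1 Introduction

An epidemic or a rumor is usually seen at a few moments only, and its course in between has to be inferred. DITTO [14] does this from one snapshot. HERMES, by Zuo, Qiu, Chen and Tong [18], uses several snapshots and treats the segments between them. Battus [10] reaches similar benchmark scores with mean-field smoothing. These works report accuracy aggregated over the timespan, which does not show which parts of a history the data determine.

A natural guess is that a missing snapshot gets harder to recover as its distance from the observations grows. We show that this guess fails on random graphs. An observation is preceded by a long interval that no method can reconstruct, which we call the *dark age*. Every snapshot before that interval can be reconstructed.

The length of the dark age has a simple explanation. A node infected $x$ steps ago has passed the infection to about $\beta dx$ neighbors. The number of infected neighbors of a typical node fluctuates by about $\sqrt d$. So a signal appears when $x$ is of order $1/(\beta\sqrt d)$. Nodes of that age are exponentially rare, so a bounded signal cannot single them out. But the neighbors they infected are old as well, and the evidence compounds. It becomes unbounded at a finite value of $x\beta\sqrt d$.

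A proof faces two difficulties. **(i) Dependent noise:** the infections that hide an old node come from the same process as the signal. **(ii) Precise dating:** the infected set grows geometrically, so a useful estimate must place nodes within $O(1)$ steps of their true time, at lags that tend to infinity.

**Main contributions.**

- **A sharp threshold.** We determine the length of the dark age, including its constant, for every $\rho\in(0,1)$ (Theorem 3.1).
- **Impossibility.** Inside the dark age, reconstruction fails even with unlimited computation and the true parameters. The proof disguises an early infection and its consequences as ordinary late infections.
- **Reconstruction.** Before the dark age, $O(T(n+m))$ operations on one snapshot suffice.

**Table 1: Nomenclature.**

| Symbol | Definition |
|---|---|
| $n,\ m,\ d$ | numbers of nodes and edges; mean degree |
| $\alpha,\ \beta$ | source probability; infection rate |
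| $\lambda=\beta d$ | infections caused per step by a newly infected node, early in the outbreak |
| $L=1/(\beta\sqrt d)=\sqrt d/\lambda$ | the unit of lag |
| $h_v,\ I_t$ | hitting time of $v$; infected set $\{v:h_v\le t\}$ |
| $t^-<t<T$ | previous observation, target time, next observation |
| $\rho$ | limiting infected fraction at time $T$ |

## 2 Problem Definition

### 2.1 Preliminaries

Let $G\sim G(n,d/n)$. Each node is a source, infected at time 0, independently with probability $\alpha$. Put $q=1-\beta$. In the SI model, a susceptible node with $N$ infected neighbors becomes infected in the next step with probability $1-q^N$, and it stays infected. Equivalently, the edges carry independent delays $D$ with $P[D=j]=\beta q^{j-1}$ for $j\ge1$, and $h_v$ is the delay distance from $v$ to the nearest source. We identify the snapshot at time $t$ with $I_t$.

### 2.2 Problem Statement

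We observe $G$ and the snapshots at a deterministic set of times. Fix an unobserved time $t$. Let $T$ be the first observation time after $t$, and let $t^-$ be the last one before $t$. If there is no earlier observation, put $t^-=-1$ and $I_{-1}=\emptyset$. The *lag* of $t$ is $T-t$.

An estimator is a set $\widehat I$ computed from the observations and the parameters, possibly at random. Its F1 score for the infected class, pooled over runs, is
$$F_t(\widehat I)=\frac{2\,\mathbb E|\widehat I\cap I_t|}{\mathbb E|\widehat I|+\mathbb E|I_t|},\qquad F_t^*=\sup_{\widehat I}F_t(\widehat I).$$

All parameters may depend on $n$. We assume the following as $n\to\infty$, for constants $c_0>0$ and $\rho\in(0,1)$.

- **(A1)** $d\to\infty$ and $c_0\le\lambda\le d^{1/2-c_0}$. In particular $L\ge d^{c_0}$.
- **(A2)** $T\log d=o(\log n)$.
- **(A3)** $\mathbb E|I_T|/n\to\rho$.

For any $d,\beta,T$, a suitable $\alpha$ gives (A3). Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

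Call $t$ *separated* if $\mathbb E|I_t|=o(n)$ and $\mathbb E|I_{t^-}|=o(\mathbb E|I_t|)$. This says exactly that copying $I_T$ or $I_{t^-}$ scores $o(1)$. By Lemma 3.3 below, every unobserved time is separated when $\lambda\to\infty$. For bounded $\lambda$, it suffices that the distance from $t$ to the observation times tends to infinity.

**Problem 2.1.** *For which separated times $t$ is $F_t^*$ bounded away from zero?*

## 3 The Length of the Dark Age

### 3.1 Main Result

Consider the equation
$$\Phi(xx')=\log\frac1\rho+\int_0^x\!\!\int_0^{x'}\big(e^{\Phi(yy')}-1\big)\,dy'\,dy.\tag{1}$$
The integral equals $\int_0^z\log(z/y)(e^{\Phi(y)}-1)\,dy$ with $z=xx'$, so (1) is the integral form of $(z\Phi')'=e^\Phi-1$. Its Picard iterates $\Phi_r$, started from $\Phi_0\equiv\log(1/\rho)$, are nondecreasing in $r$ and $z$. Let $\Phi$ be their limit, and define
$$\kappa=\kappa(\rho)=\sup\{\sqrt z:\Phi(z)<\infty\}.$$

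The Liouville equation $(z\Phi')'=\theta e^\Phi$ has the solution $\log(1/\rho)-2\log(1-\theta z/(2\rho))$. Since $(1-\rho)e^\Phi\le e^\Phi-1\le e^\Phi$, comparing Picard iterates gives
$$\sqrt{2\rho}\le\kappa(\rho)\le\sqrt{2\rho/(1-\rho)}.$$
The power series of $\Phi$ gives the numerical estimate $\kappa(1/2)\approx1.21$.

**Theorem 3.1 (dark age).** *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$.*

1. *If $t$ is separated and $T-t\le(1-\varepsilon)\kappa L$, then $F_t^*\to0$.*
2. *If $T-t\ge(1+\varepsilon)\kappa L$, there is an estimator using only $G$ and $I_T$ with $\liminf F_t\ge c(\rho,c_0)>0$. If $\lambda\to\infty$, then $F_t\to1$. Given numerical constants that depend only on the parameters, it takes $O(T(n+m))$ operations.*

For example, take $\beta=d^{-3/4}$ and observe one snapshot in which half the nodes are infected. Then about $1.21\,d^{1/4}$ snapshots just before it have optimal score $o(1)$. All earlier snapshots, including the set of sources, have optimal score $1-o(1)$.

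The posterior distribution, which the Markov chain in HERMES is designed to sample, has the same transition.

**Corollary 3.2 (posterior sampling).** *Let $\widetilde I_t$ be the time-$t$ snapshot of an exact posterior sample under the true model. Then $(F_t^*)^2\le F_t(\widetilde I_t)\le F_t^*$.*

### 3.2 Reduction to a Tree

In the *Poisson tree*, each node has $\mathrm{Poi}(d)$ children, with sources and delays as above. Let $\pi_s$ be the probability that its root is infected by time $s$, with $\pi_s=0$ for $s<0$. Put $H_s=-\log(1-\pi_s)$ and $\Delta_s=H_s-H_{s-1}$.

**Lemma 3.3 (locality and growth).** *For large $n$, a ball of radius $O(T)$ around a fixed node of $G$, with its sources and delays, can be coupled to the corresponding ball of the Poisson tree with failure probability at most $n^{-1/6}$. For $1\le s\le T$ and $0\le j\le s$,*
$$\Delta_s=(1+O(1/d))\lambda\pi_{s-1}\ge cH_s,\qquad c(1+\lambda)^{-j}\le\frac{\pi_{s-j}}{\pi_s}\le C(1+c\lambda)^{-j}.\tag{2}$$
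*In particular $\pi_s=n^{-o(1)}$ for $0\le s\le T$, so the coupling error is $o(\pi_s)$.*

## 4 Impossibility via Delayed Declaration

### 4.1 Masking One Infection

Fix a finite graph, a time $s=T-a$, a node $v$, and a node set $\mathcal B\not\ni v$. Let $P_0$ and $P_1$ be the laws of the SI process started at time $s$ from $\mathcal B$ and from $\mathcal B\cup\{v\}$, respectively. We compare them by keeping the extra infections hidden and declaring them during the last few steps, when infections are common anyway.

Fix a window $J=\{T-\nu+1,\dots,T\}$ with $1\le\nu\le a$, numbers $p_\tau\in(0,1)$ for $\tau\in J$, and $\zeta>0$. For a node $u$ that is susceptible at time $\tau-1$, let $p_{u,\tau}$ be its conditional probability of infection at step $\tau$. A step $\tau\in J$ is *regular* if every such $u$ within distance $a$ of $v$ satisfies
$$p_{u,\tau}\ge\frac{p_\tau}{1+\zeta},\qquad 1-p_{u,\tau}\ge\frac{1-p_\tau}{1+\zeta}.$$
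Let $\mathrm{Irr}$ be the event that some step of $J$ is not regular. For $\tau\in J$ put
$$\varrho_\tau=1-\prod_{\tau'=\tau}^T(1-p_{\tau'}),\qquad V_\tau=\frac{(1+\zeta)^{T-\tau+1}}{\varrho_\tau}.$$
For earlier $\tau$ put $V_\tau=V_{T-\nu+1}$.

**Lemma 4.1 (masking).** *Suppose the nodes within distance $a$ of $v$ induce a tree and have degrees at most $d'$. Define $M$ on $\{0,\dots,a\}^2$ by*
$$M(x,x')=V_{T-\min(x,x')}\exp\Big(d'\beta^2\sum_{i<x}\sum_{j<x'}\big(M(i,j)-1\big)\Big).\tag{3}$$
*Then every event $E$ determined by $I_T$ satisfies*
$$P_1[E]^2\le M(a,a)\big(P_0[E]+P_0[\mathrm{Irr}]\big).$$

### 4.2 Application to Random Graphs

Suppose $s\ge0$, $\pi_s\to0$ and $a=T-s\le(1-\varepsilon)\kappa L$. For a small constant $\delta>0$, choose
$$J=\{\tau\le T:H_\tau\ge\delta\},\qquad p_\tau=1-e^{-\Delta_\tau},\qquad d'=(1+\delta)d.$$
For large $n$ we have $J\subseteq(s,T]$, and $\nu=|J|$ is bounded by (2). Choose a constant $\zeta>0$ with $(1+\zeta)^\nu\le1+\delta$. Recursion (3) is then a perturbed discretization of (1).

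**Lemma 4.2 (no blow-up).** *If $\delta$ is small enough, then $M(a,a)=O(1)$.*

**Proposition 4.3 (one node).** *Under these conditions on $s$, uniformly over nodes $v$ and events $E$ determined by $(G,I_0,\dots,I_{s-1},I_T)$,*
$$P[E,\ h_v=s]=o\big(P[E]+\pi_s\big).$$

Thus the nodes infected at time $s$ cannot be found even if the entire earlier history is revealed.

## 5 Reconstruction via Message Passing

### 5.1 Rules and Flags

We work on the Poisson tree. The *age* of a node is $T$ minus its infection time. Let $A_v$ be the age of $v$ in its own subtree, with the edge to its parent removed. By (2), $P[A_v\ge x]\le Ce^{-cx}$ for $x\ge0$.

A *rule* $f$ is a function of finitely many levels of a rooted tree and of their states at time $T$. It must be nondecreasing in the infected set. Let $f_v(x)$ be its value on the isolated subtree of $v$ when $v$ also receives an outside infection at time $T-x$. This value is nondecreasing in $x$. All $x<0$ give $f_v(-1)$, the value with no outside infection.

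Let $D_u$ be the delay from $v$ to its child $u$. When $v$ has outside input $x$, the subtree of $u$ has the same snapshot as it would with input
$$\max(x,A_v)-D_u.\tag{4}$$

A *flag* is a rule with values in $\{0,1\}$. For a flag $f$ put
$$\varphi(x)=P[f_v(x)=1],\qquad N(x)=\sum_{u\text{ child of }v}f_u(x-D_u),\qquad\Lambda(x)=\mathbb EN(x).$$
The variable $N(x)$ is Poisson. Write $f^{[k]}$ for the flag "at least $k$ children have flag $f$".

### 5.2 Detection, Amplification and Sharpening

The first stage turns the blow-up of (1) into a test for old nodes.

**Lemma 5.1 (detection).** *Fix $\sigma>\kappa$ and $\eta>0$. For large $n$ there is a flag of bounded depth with $\varphi(-1)\le\eta$ and $\varphi(\lceil\sigma L\rceil)\ge1/2$.*

All later stages only apply the operation $f\mapsto f^{[k]}$.

**Lemma 5.2 (amplification).** *Fix $\sigma>\kappa$. For large $n$ there are an integer $b\in[\kappa L,\sigma L]$ and a flag of depth $O(\log L)$ with $\varphi(-1)\le1/d$ and $\varphi(b)\ge1/2$.*

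This flag recognizes old nodes but does not date them. Say that a flag has a *$(b,w)$-front* if
$$\varphi(b)\ge\tfrac12\qquad\text{and}\qquad\Lambda(x)\le\lambda w\,e^{-(b-x)/w}\quad(0\le x\le b).$$
The width $w$ measures the uncertainty in the date. The condition gets weaker as $w$ increases.

**Lemma 5.3 (sharpening).** *There is a constant $w_0=w_0(\rho,c_0)$ such that the following holds for large $n$. Let $f$ have a $(b,w)$-front with $b\ge\kappa L$ and $w_0\le w\le6\kappa L$. Let $b'$ be an integer with $w^{3/4}\le b'-b\le2w^{3/4}$. Then $f^{[k]}$ with $k=\lfloor\Lambda(b')\rfloor$ has a $(b',w/2)$-front.*

Repeated sharpening reaches constant width while adding only $o(L)$ to the lag. One more count gives the estimate.

**Proposition 5.4 (decoding).** *Let $a=T-t$, and let $j=j(\rho,c_0)$ be a large enough integer. Suppose $a\ge j$ and $f$ has an $(a-j,w_0)$-front. Let $S$ be the event that the root has flag $f^{[k]}$, where $k=\lfloor\Lambda(a)-\lambda/6\rfloor$. With $h$ the hitting time of the root,*
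$$P[S,\ h\le t]\ge\pi_t\max\{\tfrac12,\,1-C/\lambda\},\qquad P[S,\ h>t]\le C\pi_te^{-c\lambda}.$$
*The constants depend only on $\rho$ and $c_0$.*

### 5.3 Complexity Analysis

On $G$, we evaluate rules by non-backtracking messages: the message from $u$ to $v$ treats the other neighbors of $u$ as its children. Each update needs only sums of incoming messages with one term removed. A round therefore costs $O(n+m)$ operations. The final flag has depth $O(T)$.

## 6 Related Work

**History reconstruction.** The problem and the model come from DITTO [14] and HERMES [18]. DITTO proves worst-case NP-hardness for snapshot likelihoods. Our obstruction is statistical and concerns data generated by the model. Belief propagation for epidemic inference is due to Altarelli et al. [1]. Ghio et al. [9] and Braunstein et al. [5] study independent sources on sparse random graphs by experiments and the cavity method, and [5] examines accuracy at individual times. To our knowledge, Theorem 3.1 is the first proved sharp threshold for intermediate snapshots.

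**Sources and growth histories.** Rigorous work has focused on sources, either on trees [4, 15] or on Erdős–Rényi graphs [16, 17]. The impossibility results in [16, 17] for long durations apply once every node is infected. Ours applies at every infected fraction $\rho\in(0,1)$ and is matched by an algorithm. Related questions for growing trees include dating their vertices [3] and finding the root among independent noise edges [6, 8].

**Techniques.** Gaussian message recursions whose divergence signals recovery were developed for hidden cliques and communities [7, 11, 13]. Lemma 5.1 adapts this idea to a kernel indexed by two ages. Bounding a likelihood ratio through the intersection of two independent copies is also standard; see [2]. The new ingredients are the delayed declaration coupling, which handles the dependent noise, and the sharpening argument, which gives dates.

## 7 Conclusion & Discussion

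For a separated time, reconstructibility is decided by the next observation alone, and that observation must lie far enough in the future. In particular, reconstructing each segment from its right endpoint only, as the segment-and-stitch baseline of [18] does, loses nothing at the level of the threshold. The recoverable snapshots contain a vanishing fraction of all infections, so scores aggregated over nodes and times can miss the transition.

The result has several limitations. It is asymptotic in the degree, and we report no experiments. Assumptions (A2) and (A3) force $n^{1-o(1)}$ sources. The estimator uses the true parameters. We do not treat the critical lag itself or the SIR model, where recovered states carry further information about age.

## A Theoretical Proofs

We use the standard Poisson bounds $P[\mathrm{Poi}(\mu)\ge\lfloor\mu\rfloor]\ge1/2$ and
$$P[\mathrm{Poi}(\mu)\ge k]\le\min\big\{e^{-(k-\mu)^2/(2k)},\ (e\mu/k)^k\big\}\qquad(k\ge\mu,\ k>0).\tag{5}$$
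The children of a tree node, marked with their delays and subtrees, form a Poisson process. We use two facts about such processes [12]. Increasing events are positively correlated (Harris's inequality). In an expected sum over the points, the remaining points may be replaced by an independent copy of the process (Mecke's formula).

### A.1 Proof of Lemma 3.3

By (A2), the tree ball has expected size $n^{o(1)}$. It therefore has at most $n^{1/5}$ nodes, except with probability $n^{-1/5+o(1)}$. Couple the breadth-first explorations up to that size. A cycle, or a mismatch between binomial and Poisson offspring, has probability $O(d^2n^{2/5}/n)$. This proves the coupling claim, and hence $\pi_T\to\rho$.

The root is susceptible at time $s$ exactly when it is not a source and no child subtree has transmitted to it. By Poisson thinning,
$$H_s=H_0+\lambda\sum_{j=1}^sq^{j-1}\pi_{s-j},\qquad\text{so}\qquad\Delta_s=\lambda\pi_{s-1}-\beta(H_{s-1}-H_0).$$
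Since $H_T$ is bounded, $cH_s\le\pi_s\le H_s$ for $s\le T$. As $\beta=\lambda/d$, we obtain $\Delta_s=(1+O(1/d))\lambda\pi_{s-1}$ and
$$(1+c\lambda)H_{s-1}\le H_s\le(1+\lambda)H_{s-1}.$$
Together with $\lambda\ge c_0$, this gives (2). Finally, $\pi_0\ge c(1+\lambda)^{-T}=n^{-o(1)}$. ∎

### A.2 Proof of Lemma 4.1

**The coupling.** Nodes are *susceptible*, *hidden* or *declared*. At time $s$, the set $\mathcal B$ is declared and $v$ is hidden. The probabilities $p_{u,\tau}$ and regularity are computed from the declared history, treating all undeclared nodes as susceptible. A step $\tau$ is *active* if $\tau\in J$ and all steps of $J$ up to and including $\tau$ are regular. This is known at time $\tau-1$.

Let $\omega$ consist of independent Bernoulli($\beta$) coins, one for each directed edge and step. Put $r_\tau=p_\tau/\varrho_\tau$. Step $\tau$ has two phases.

1. A susceptible node becomes hidden if a coin succeeds on an edge from a node that was hidden at the end of step $\tau-1$.
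2. Each undeclared node $u$ is declared independently. The probability is $r_\tau$ if $u$ is now hidden and the step is active, and $p_{u,\tau}$ otherwise.

A susceptible node with $N$ hidden or declared neighbors stays susceptible with probability $q^N$. So the union of the hidden and declared sets has law $P_1$. Since $r_T=1$, this union equals the declared set at time $T$ unless $\mathrm{Irr}$ occurs. If $Q$ is the law of the declared history, then
$$P_1[E]\le Q[E\cup\mathrm{Irr}].$$

Given $\omega$, the hidden set after phase 1 is a function of the earlier declared history. Thus the conditional law of the declared history has a density $X_\omega$ with respect to $P_0$. This density is a product over active steps and hidden nodes. The factor is $r_\tau/p_{u,\tau}$ if $u$ is declared at that step, and $(1-r_\tau)/(1-p_{u,\tau})$ if not. By Cauchy–Schwarz, it suffices to show that
$$\mathbb E_{\omega,\omega'}\mathbb E_0[X_\omega X_{\omega'}]\le M(a,a)\tag{6}$$
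for independent $\omega$ and $\omega'$.

**Arrival times.** Root the ball at $v$ and put $e_v=s$. For any other node $u$, let $e_u$ be the first step after its parent's arrival time at which the coin from the parent to $u$ succeeds. These times depend only on $\omega$.

By induction on time, $u$ can become hidden only at step $e_u$. Indeed, hidden transmissions move away from $v$, and a parent is hidden during an interval that starts at its own arrival time. An earlier successful coin in that interval would already have made $u$ non-susceptible.

Define $e'_u$ from $\omega'$, and put $m_u=\max(e_u,e'_u)$. We claim that
$$\mathbb E_0[X_\omega X_{\omega'}]\le\prod_{u:\,m_u\le T}V_{m_u}.\tag{7}$$

**A supermartingale.** Put $V_{T+1}=1$. Let $b_\tau$ be the number of nodes hidden under both $\omega$ and $\omega'$ at the end of step $\tau$. Define
$$\Psi_\tau=V_{\tau+1}^{\,b_\tau}\prod_{u:\,\tau<m_u\le T}V_{m_u},$$
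except that $\Psi_\tau=1$ from the first irregular step on. We show that $\Psi_\tau$, multiplied by the factors of $X_\omega X_{\omega'}$ up to step $\tau$, is a $P_0$-supermartingale.

At an inactive step there are no new factors. Also $\Psi$ cannot increase, because $V\ge1$ and $V_\tau$ is constant up to the first step of $J$.

At an active step, the declarations are conditionally independent under $P_0$. A node hidden in only one copy after phase 1 contributes a factor of mean 1. A node hidden in both copies contributed $V_\tau$ to $\Psi_{\tau-1}$. Its new expected contribution is
$$\frac{r_\tau^2}{p_{u,\tau}}+\frac{(1-r_\tau)^2}{1-p_{u,\tau}}V_{\tau+1}\le(1+\zeta)^{T-\tau+1}\,\frac{p_\tau+(1-p_\tau)\varrho_{\tau+1}}{\varrho_\tau^2}=V_\tau.$$
Here we used regularity and $\varrho_\tau=p_\tau+(1-p_\tau)\varrho_{\tau+1}$, with $\varrho_{T+1}=0$. Any other factor that leaves $\Psi$ is at least 1.

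Since $\Psi_T=1$ and $V_{s+1}=V_s$, the supermartingale inequality gives (7).

**Averaging over the coins.** Suppose a node has arrival times $T-x$ and $T-x'$. We show by induction from the leaves that the expected product in (7) over its subtree is at most $M(x,x')$. A given child has arrival times $T-i$ and $T-j$, where $0\le i<x$ and $0\le j<x'$, with probability at most $\beta^2$. Its subtree therefore contributes at most
$$1+\beta^2\sum_{i<x}\sum_{j<x'}(M(i,j)-1)$$
in expectation. There are at most $d'$ children, and they contribute independently. Using $1+z\le e^z$ gives the bound (3), and (6) follows. ∎

### A.3 Proof of Lemma 4.2

Put $U(x,x')=\Phi((1+\varepsilon)xx'/L^2)$. This is bounded on $[0,a]^2$, because $(1+\varepsilon)(1-\varepsilon)^2<1$. By (1) and monotonicity,
$$U(x,x')\ge\log\frac1\rho+\frac{1+\varepsilon}{L^2}\sum_{i<x}\sum_{j<x'}\big(e^{U(i,j)}-1\big).\tag{8}$$

We have $\varrho_{T-\nu+1}\ge1-e^{\delta-H_T}$. So we can choose $\eta>0$, and then $\delta$, small enough that for large $n$
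$$V_{T-\nu+1}\le e^\eta/\rho,\qquad(1+\delta)(e^{z+2\eta}-1)\le(1+\varepsilon)(e^z-1)\quad\text{for all }z\ge\log(1/\rho).$$
By (2), $p_T\ge c$. Hence all $V_\tau$ are at most a constant $\bar V$.

We prove by induction on $x+x'$ that $M(x,x')\le2\bar V$ if $\min(x,x')<\nu$, and that $M(x,x')\le e^{U(x,x')+2\eta}$ otherwise. Note that $d'\beta^2=(1+\delta)/L^2$. At most $2\nu a=O(L)$ terms in (3) have $\min(i,j)<\nu$, and together they contribute $O(1/L)$ to the exponent. In the first case these are the only terms, which proves the bound. In the second case, (8) gives
$$\log M(x,x')\le\eta+O(1/L)+U(x,x')\le U(x,x')+2\eta.\qquad∎$$

### A.4 Proof of Proposition 4.3

**Exceptional events.** Let $\mathrm{Bad}$ be the event that the ball around $v$ violates the hypothesis of Lemma 4.1. We first show that
$$P[\mathrm{Bad}]+P[\mathrm{Irr}]=o(\pi_s).\tag{9}$$
By Lemma 3.3 we may work on the Poisson tree. Suppose $u$ is susceptible at time $\tau-1$. Then its infected children are exactly those infected within their own subtrees. The unconditional number of such children is $\mathrm{Poi}(d\pi_{\tau-1})$, and the parent adds at most one infected neighbor.

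For $\tau\in J$, (2) shows that $\lambda\pi_{\tau-1}=(1+o(1))\Delta_\tau$ lies between two positive constants. A violation of regularity at $u$ thus requires a constant relative deviation of a Poisson variable with mean at least $cd/\lambda=cL\sqrt d$. This has probability at most $2e^{-cL\sqrt d}$. The same bound holds for a degree above $d'$.

The ball has expected size $e^{O(L\log d)}$, and $\pi_s\ge e^{-O(L\log d)}$ by (2). A union bound proves (9).

**The forecast is small.** Let $p=P[h_v=s\mid G,I_0,\dots,I_{s-1}]$. If $s=0$, then $p=\pi_0$. Otherwise, on the tree, $p$ is at most $\beta$ times a $\mathrm{Poi}(d\pi_{s-1})$ variable. In both cases (2) gives
$$\mathbb Ep^2\le C\pi_s(\beta+\pi_s)+n^{-1/6}=o(\pi_s).\tag{10}$$

**Conclusion.** Condition on $G$, on the history before $s$, and on $\mathcal B=I_s\setminus\{v\}$. The infections at step $s$ are conditionally independent, so $h_v=s$ still has probability $p$. Let $\mathcal G$ be the event that $0<p\le1/2$ and $\mathrm{Bad}$ fails. On $\mathcal G$, the future has law $P_1$ with probability $p$ and law $P_0$ with probability $1-p\ge1/2$. Therefore
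$$\mathbb E\big[1_{\mathcal G}(P_0[E]+P_0[\mathrm{Irr}])\big]\le2\big(P[E]+P[\mathrm{Irr}]\big).$$
Lemmas 4.1 and 4.2 and Cauchy–Schwarz now give
$$P[E,\ h_v=s]\le C\sqrt{\mathbb Ep^2}\,\sqrt{P[E]+P[\mathrm{Irr}]}+P[\mathrm{Bad}]+2\,\mathbb Ep^2.$$
By (9) and (10), this is $o(P[E]+\pi_s)$. ∎

### A.5 Proof of Lemma 5.1

**A diverging kernel.** Fix an integer $\ell$. In this proof put $\delta=\sigma/\ell$ and $x_i=\lceil i\delta L\rceil$. For $0\le i,j\le\ell$ define
$$\Gamma^{ij}=\delta^2\sum_{i'<i}\sum_{j'<j}\big(\rho^{-1}e^{\Gamma^{i'j'}}-1\big).\tag{11}$$
Induction on $r$ and Fatou's lemma show that, for $x,x'\in[0,\sigma]$,
$$\liminf_{\ell\to\infty}\Gamma^{\lfloor x/\delta\rfloor,\lfloor x'/\delta\rfloor}\ge\Phi_r(xx')-\log(1/\rho).$$
Since $\sigma>\kappa$, we get $\Gamma^{\ell\ell}\to\infty$ as $\ell\to\infty$.

**The rules.** For a truncation level $B$, let
$$\gamma^i(\xi,z)=\min\{B,\ \xi\rho^{-1}e^{z-\Gamma^{ii}/2}\}.$$
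Let $\xi_v$ indicate that $v$ is infected at time $T$. Define rules recursively in $i$ by
$$R_v^i=\delta\sum_{i'<i}\gamma^{i'}(\xi_v,W_v^{i'}),\qquad W_v^i=\frac1{\sqrt d}\sum_{u\text{ child of }v}\big(R_u^i-\mathbb ER^i(-1)\big).$$
They are nondecreasing in the infected set, and $0\le R^i\le\sigma B$.

For fixed $\ell$ and $B$, we claim that there are numbers $\Sigma^{ij}$ and $\mu^{ij}$ such that, as $n\to\infty$:

- **(a)** With no outside input, $(\xi_v,W_v^0,\dots,W_v^\ell)$ converges in law to $(\xi,Z)$, where $\xi\sim\mathrm{Bernoulli}(\rho)$ and $Z\sim\mathcal N(0,\Sigma)$ are independent.
- **(b)** $W_v^i(x_j)\ge W_v^i(-1)+\mu^{ij}-o_P(1)$.

We add one coordinate $i$ at a time, starting from $W^0=0$ and $\mu^{0j}=0$.

*Proof of (a).* Put $\bar W^i=d^{-1/2}\sum_u(R_u^i(-1)-\mathbb ER^i(-1))$. The vector of these sums is a normalized $\mathrm{Poi}(d)$ sum of bounded, centered, independent vectors. By induction and the central limit theorem, it is asymptotically Gaussian with covariance
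$$\Sigma^{ij}=\delta^2\sum_{i'<i}\sum_{j'<j}\mathrm{Cov}\big(\gamma^{i'}(\xi,Z^{i'}),\gamma^{j'}(\xi,Z^{j'})\big).\tag{12}$$

The indicator $\xi_v$ depends only on the source mark of $v$ and on the children with $A_u\ge D_u$. The expected number of those children is at most $H_T=O(1)$. Deleting them changes $\bar W$ by $o_P(1)$, and the remaining children are independent of $\xi_v$. This gives independence in the limit.

By (4), $W_v^i(-1)$ and $\bar W^i$ differ only through children with $D_u\le A_v$. With probability $1-o(1)$ we have $A_v\le\sqrt L$. The expected number of children with $D_u\le\sqrt L$ is at most $\lambda\sqrt L=o(\sqrt d)$. So the difference is $o_P(1)$.

*Proof of (b).* By (4) and monotonicity,
$$W_v^i(x_j)-\bar W^i\ge d^{-1/2}\sum_u\big(R_u^i(x_j-D_u)-R_u^i(-1)\big).$$
The summands are bounded and vanish unless $D_u\le x_j$. So the right side has variance $O(\beta x_j)=o(1)$. Its mean is
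$$\frac{1+o(1)}L\sum_{x=0}^{x_j-1}\mathbb E\big[R^i(x)-R^i(-1)\big]\ge\delta\sum_{j'<j}\mathbb E\big[R^i(x_{j'})-R^i(-1)\big]-o(1).$$
An input $x\ge0$ forces the infection indicator to be 1. By induction, (b) therefore holds with
$$\mu^{ij}=\delta^2\sum_{i'<i}\sum_{j'<j}\Big(\mathbb E\gamma^{i'}(1,Z^{i'}+\mu^{i'j'})-\mathbb E\gamma^{i'}(\xi,Z^{i'})\Big).\tag{13}$$

**Removing the truncation.** Let $B\to\infty$ with $\ell$ fixed. By induction and the Gaussian moment generating function, each summand in (12) and (13) tends to $\rho^{-1}e^{\Gamma^{i'j'}}-1$. Hence both $\Sigma^{ij}$ and $\mu^{ij}$ tend to $\Gamma^{ij}$.

Use the flag $1[W^\ell\ge\Gamma^{\ell\ell}/2]$. As $n\to\infty$ and then $B\to\infty$, both $\varphi(-1)$ and $1-\varphi(x_\ell)$ are asymptotically at most $P[\mathcal N(0,1)\ge\sqrt{\Gamma^{\ell\ell}}/2]$. Choose $\ell$ large, and then $B$ large. ∎

### A.6 Proof of Lemma 5.2

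We first record three facts about any flag. The geometric law of the delay gives
$$\Lambda(0)=d\varphi(-1),\qquad 0\le\Lambda(x+1)-\Lambda(x)=\lambda\big(\varphi(x)-\Lambda(x)/d\big)\le\lambda.\tag{14}$$
Hence, if $\varphi(b)\ge1/2$ and $\Lambda(b')\le d/6$, then
$$\Lambda(b')-\Lambda(x)\ge\lambda(b'-x)/3\qquad(b\le x\le b').\tag{15}$$
By (4), $f_v^{[k]}(x)=1[N(\max(x,A_v))\ge k]$. Write $\varphi'$ for the flag probability of $f^{[k]}$. For any integer $z\ge\max(x,0)$,
$$P[\mathrm{Poi}(\Lambda(x))\ge k]\le\varphi'(x)\le P[\mathrm{Poi}(\Lambda(z))\ge k]+Ce^{-cz}.\tag{16}$$

Now suppose $\varphi(b)\ge1/2$, $b\le\sigma L$ and $\varphi(-1)\le\eta$. Here $1/(16L)\le\eta\le\eta_0$, and $\eta_0$ is a small constant. Put
$$x=\lceil\eta^{1/4}L\rceil,\qquad k=\lfloor\Lambda(0)+\lambda x/3\rfloor.$$
By (14), $\Lambda(b+x)\le d\eta_0+O(\sqrt d)\le d/6$. By (15), $k\le\Lambda(b+x)$. Hence $\varphi'(b+x)\ge1/2$.

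Take $z=\lfloor x/12\rfloor$. Then $k-\Lambda(z)\ge\lambda x/5$ and $k\le d\eta+\lambda x$. By (5) and (16),
$$\varphi'(-1)\le\exp\Big(-\frac{(\lambda x)^2}{50(d\eta+\lambda x)}\Big)+Ce^{-cx}\le e^{-c/\sqrt\eta}+Ce^{-cL^{3/4}}.\tag{17}$$
This is at most $\eta/16$ if $\eta_0$ is small and $n$ is large.

Start from Lemma 5.1 with parameters $(\kappa+\sigma)/2$ and $\eta_0$. Apply the step with $\eta=\eta_0,\eta_0/16,\dots$, up to and including the first value that is at most $1/L$. By (17), the last step gives $\varphi'(-1)\le Ce^{-c\sqrt L}\le1/d$. The total increase of $b$ is at most $2\eta_0^{1/4}L+O(\log L)$. So $b$ stays below $\sigma L$ if $\eta_0$ is small. ∎

### A.7 Proof of Lemma 5.3

The constants $c,C$ in this proof depend only on $\rho$ and $c_0$. We take $w_0$ large in terms of them.

By (14), $k\le\Lambda(b')\le3\lambda w=O(\sqrt d)$. Thus (15) applies and gives $k\ge\lambda w^{3/4}/4$. Also $\varphi'(b')\ge1/2$ by (16).

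Put $r=w^{2/3}$ and $\psi(x)=P[\mathrm{Poi}(\Lambda(x))\ge k]$. We claim that
$$\psi(x)\le Ce^{-(b'-x)/r}\qquad(0\le x\le b').\tag{18}$$

*Case 1: $x\ge b$.* By (15), $k-\Lambda(x)\ge\lambda(b'-x)/4$ once $b'-x\ge12/c_0$. So (5) gives $\psi(x)\le Ce^{-c(b'-x)^2/w}$ throughout this range. This implies (18), since $r\ge\sqrt w$.

*Case 2: $0<b-x\le w\log w$.* Here $\psi(x)\le\psi(b)\le Ce^{-c\sqrt w}$. This suffices, because $(b'-x)/r\le2w^{1/3}\log w\le c\sqrt w$.

*Case 3: $b-x>w\log w$.* The front condition gives
$$e\Lambda(x)/k\le4e\,w^{1/4}e^{-(b-x)/w}\le e^{-(b-x)/(2w)}.$$
By (5), $\psi(x)\le e^{-c(b-x)/w^{1/4}}$. Since $b-x\ge(b'-x)/2$, this implies (18).

For $-1\le x\le b'$, apply (16) with $z=\lceil(x+b')/2\rceil$. As $z\ge(b'-x)/2-1$, we obtain
$$\varphi'(x)\le Ce^{-(b'-x)/(2r)}.$$
Let $\Lambda'$ be the mean count for $f^{[k]}$. By (14), for $0\le x\le b'$,
$$\Lambda'(x)\le Cd\,e^{-b'/(2r)}+C\lambda r\,e^{-(b'-x)/(2r)}.$$
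Now $b'/r\ge cL^{1/3}$, which exceeds $4\log d$ for large $n$. Hence $\Lambda'(x)\le C\lambda r\,e^{-(b'-x)/(4r)}$. Finally, $\max(C,4)\,r\le w/2$ for $w\ge w_0$. ∎

### A.8 Proof of Proposition 5.4

Put $b=a-j$. By (14) and (15), $\lambda j/3\le\Lambda(a)\le\lambda(j+w_0)$. Choose $j$ so large that
$$k-1\ge\lambda j/4\ge e^2\lambda w_0.$$
Let $A$ be the age of the root. Then $\{h\le t\}=\{A\ge a\}$ and $S=\{N(\max(A,0))\ge k\}$.

**True positives.** Given the source mark of the root, the events $\{A\ge a\}$ and $\{N(a)\ge k\}$ are increasing in the process of children. The second does not depend on that mark. By Harris's inequality,
$$P[S,\ A\ge a]\ge\pi_t\,P[\mathrm{Poi}(\Lambda(a))\ge k].$$
The last probability is at least $1/2$. By Chebyshev's inequality it is also at least $1-C/\lambda$.

**False positives.** If $A=x$ with $1\le x<a$, then some child has $A_u-D_u=x$. The expected number of such children is $\Delta_{T-x}$, and each contributes at most 1 to $N(x)$. By Mecke's formula,
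$$P[S,\ A=x]\le\Delta_{T-x}\,P[\mathrm{Poi}(\Lambda(x))\ge k-1].$$
Also $P[S,\ A\le0]\le P[N(0)\ge k]$. By (2), $\Delta_{T-x}\le C\pi_t(1+\lambda)^{a-x}$ and $1\le C\pi_t(1+\lambda)^a$. Therefore
$$P[S,\ A<a]\le C\pi_t\sum_{x=0}^{a-1}(1+\lambda)^{a-x}\,P[\mathrm{Poi}(\Lambda(x))\ge k-1].\tag{19}$$

For $x\le b$, the front condition and (5) bound the probability in (19) by
$$e^{-(k-1)(1+(b-x)/w_0)}\le e^{-\lambda j/4}e^{-2\lambda(b-x)}.$$
Since $1+\lambda\le e^\lambda$, these terms sum to at most $C(1+\lambda)^je^{-\lambda j/4}$.

For $b<x<a$, (15) gives $k-1-\Lambda(x)\ge\lambda/6-2$. As $k\le C\lambda$, the probability is at most $Ce^{-c\lambda}$ by (5); for $\lambda\le24$ this bound is trivial. There are fewer than $j$ such terms.

So (19) is at most $C\pi_t(1+\lambda)^je^{-c\lambda}$. Changing the constants absorbs the factor $(1+\lambda)^j$. ∎

### A.9 Proof of Theorem 3.1

**Part 1.** By the Markov property, snapshots after $T$ can be simulated from $(G,I_T)$. They therefore count as private randomness of the estimator.

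Fix an integer $j$. Apply Proposition 4.3, with $\varepsilon/2$ in place of $\varepsilon$, to each $s$ with $\max(t^-,t-j)<s\le t$. Take $E=\{v\in\widehat I\}$, and average over the private randomness. Summing over $s$ and $v$ gives
$$\mathbb E|\widehat I\cap I_t|\le n(\pi_{t^-}+\pi_{t-j})+o\big(\mathbb E|\widehat I|+n\pi_t\big),$$
uniformly over estimators. Separation and (2) yield $\limsup F_t^*\le Ce^{-cj}$. Let $j\to\infty$.

**Part 2.** Apply Lemma 5.2 with $\sigma=(1+\varepsilon/4)\kappa$. By (14), its flag satisfies $\Lambda(x)\le1+\lambda b\le2\lambda b$ for $0\le x\le b$. So it has a $(b,3b)$-front.

Apply Lemma 5.3 repeatedly, replacing $w$ by $\max(w_0,w/2)$ each time. The increases of $b$ sum to $O(L^{3/4})=o(L)$, and we reach width $w_0$. At that width, Lemma 5.3 can advance $b$ by either of two consecutive constant integers. Every sufficiently large integer is a sum of such steps. Hence, for each integer $b\in[(1+\varepsilon/2)\kappa L,T]$, some flag of depth $O(T)$ has a $(b,w_0)$-front.

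Take $b=T-t-j$ with $j$ as in Proposition 5.4. Let $\widehat I$ be the set of nodes of $G$ that receive at least $k$ flags from their neighbors. Membership depends on a marked ball of radius $O(T)$, so Lemma 3.3 transfers Proposition 5.4 to $G$:
$$F_t(\widehat I)\ge\frac{2\max\{1/2,\ 1-C/\lambda\}}{2+Ce^{-c\lambda}}-o(1).$$
This proves both claims about the score. Section 5.3 gives the operation count. ∎

### A.10 Proof of Corollary 3.2

Let $\theta_v$ be the posterior probability that $v\in I_t$. Given the observations, $\widetilde I_t$ and $I_t$ are independent and have the same law. Thus
$$F_t(\widetilde I_t)=\frac{\sum_v\mathbb E\theta_v^2}{\mathbb E|I_t|}.$$
For any estimator, Cauchy–Schwarz gives $\mathbb E|\widehat I\cap I_t|\le\big(\mathbb E|\widehat I|\sum_v\mathbb E\theta_v^2\big)^{1/2}$. The denominator of $F_t(\widehat I)$ is at least $2(\mathbb E|\widehat I|\,\mathbb E|I_t|)^{1/2}$. Hence $F_t(\widehat I)^2\le F_t(\widetilde I_t)$. The other inequality holds because $\widetilde I_t$ is itself an estimator. ∎
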